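\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bJ}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
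\newcommand{\cW}{\mathcal{W}}
\newcommand{\up}{\Sigma^\uparrow_\pi}
\newcommand{\down}{\Sigma^\downarrow_\pi}
\newcommand{\dip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title[Detecting isogenic blocks]{Detecting isogenic blocks with
asymptotically half as many entrywise functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Hermitian matrix is $3$-PMP if its principal minors of size at most
three are non-negative. Belton, Guillot, Khare and Putinar showed that
the constant blocks of such a matrix are determined by the simultaneous
kernel of suitable entrywise transforms. Their theorem needs $N$
functions to cover all matrices of size $N$. We prove that
$\lceil N/2 + 6\sqrt{N} \rceil$ generic complex polynomials of degree
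$O(N^{3/2})$, applied to the real parts of the entries, suffice for all
these matrices at once. The constant $1/2$ is optimal among smooth
functions: at least $N/2 - O(N/\log N)$ are required, and at least
$N - O(N/\log N)$ if they are real valued. Without regularity
assumptions, one increasing function suffices in every dimension.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Prelude}

Grouping the equal rows of a Hermitian matrix $A$ gives the coarsest
partition $\pi$ of the indices for which $A$ has constant blocks. This
\emph{isogenic partition} underlies the compression theory of Belton,
Guillot, Khare and Putinar \cite{BGKP-comp}. A vector whose coordinates
sum to zero on each part of $\pi$ is annihilated by every entrywise
transform $f[A] = ( f(a_{ij}) )$. The question studied here is how many
transforms are needed to exclude all other vectors.

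For positive semidefinite $N \times N$ matrices, the Hadamard powers
with exponents $0$, \ldots, $N-1$ suffice, and so does their sum
\cite[Theorem~5.7]{BGKP-I}. Later results on the rank of a single
transform, such as those of Jain \cite{Jain} and of
\cite[Section~3]{BGKP-II}, also assume positive semidefiniteness. The
statement about the $N$ separate powers remains true if only the
principal minors of size at most three are non-negative
\cite[Theorem~5.1]{BGKP-pmp}. The most general result known to us for
these \emph{$3$-PMP matrices} is \cite[Theorem~3.7]{BGKP-comp}, which
replaces the powers with any family able to interpolate on the entries
of each row. Since a row may have $N$ distinct entries, $N$ functions
are used. For powers this cannot be avoided, because every Hadamard
power of a positive rank-one matrix has rank one.

We show that other families do better, and we find the optimal size up
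to lower-order terms. Let $\kappa_\C(N)$ be the least number of smooth
functions $f : \R \to \C$ for which the transforms $f[\re A]$ have the
smallest possible simultaneous kernel, for every $3$-PMP matrix $A$ of
size at most $N$. Define $\kappa_\R(N)$ in the same way with real-valued
functions. Our main results give
\begin{equation}\label{Emain}
\begin{aligned}
\frac{N}{2} - O\Bigl( \frac{N}{\log N} \Bigr)
 & \leq \kappa_\C(N) \leq \Bigl\lceil \frac{N}{2} + 6\sqrt{N} \Bigr\rceil, \\
N - O\Bigl( \frac{N}{\log N} \Bigr) & \leq \kappa_\R(N) \leq N.
\end{aligned}
\end{equation}
The last inequality comes from the earlier theorem. The upper bound for
$\kappa_\C(N)$ is less than $N$ once $N \geq 148$. It is achieved by
almost every choice of complex linear combinations from a sufficiently
large $C^1$ Chebyshev system on $\R$, such as monomials, exponentials or
Gaussians. The second line shows that complex coefficients are essential
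for this saving.

A small example shows where the difficulty lies. If
\[
A = \begin{pmatrix}
a & b & c & b \\ b & a & b & c \\ c & b & a & b \\ b & c & b & a
\end{pmatrix}
\qquad \text{and} \qquad
\bu = \begin{pmatrix}
\phantom{-}1 \\ -1 \\ \phantom{-}1 \\ -1
\end{pmatrix},
\]
then $f[A]\bu = \bigl( f(a) - 2f(b) + f(c) \bigr) \bu$, so four
equations collapse to one. The matrix $A$ is $3$-PMP and has distinct
rows whenever $(a,b,c)$ is close to $(3,2,1)$. Thus repeated entries can
make equations redundant even when there is nothing to compress, and it
is not enough to compare the total numbers of equations and unknowns.

For the upper bound we prove that, however the entries repeat, some
subsystem has at most $N + O(\sqrt{N})$ real parameters per independent
equation. This step uses derivations of the field generated by a
putative null vector. For the lower bounds we construct $3$-PMP matrices
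in which all the equations collapse to one, while almost $N$ independent
parameters survive.

Several ingredients are borrowed. Once the subsystem is found, we finish
with a dimension count of the kind used in phase retrieval \cite{BCE}
and in the finite witness theorem of Amir, Gortler, Avni, Ravina and Dym
\cite{AGARD}. The lower bounds use the extremal solutions of Markov's
moment problem \cite{KN} and Schoenberg's correspondence between
distances and quadratic forms \cite{Schoenberg}.

\subsection{Summary of contents}

Section~\ref{Stest} recalls the earlier theorem and reduces the problem
to compressed matrices. The upper bound is Theorem~\ref{Tupper}, proved
in Section~\ref{Supper}. The lower bounds are Theorem~\ref{Tlower},
proved in Section~\ref{Slower}. Section~\ref{Srams} gives explicit
polynomials, a smaller bound for real symmetric matrices without
repeated entries, and a single non-smooth function which works in all
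dimensions.

\subsection{List of symbols}

\begin{itemize}
\item $f[A]$ and $\re A$ are computed entry by entry.

\item $\bJ$ is a square matrix of ones, and $\chi_S$ is the indicator
function of the set $S$.

\item For a partition $\pi = \{ I_1, \ldots, I_m \}$, the matrix
$\cW_\pi$ has the indicator vectors of $I_1$, \ldots, $I_m$ as its
columns, and $J_\pi := \cW_\pi \cW_\pi^*$.

\item $\down(A)$ is the $m \times m$ matrix of block averages of $A$,
and $\up(B) := \cW_\pi B \cW_\pi^*$.

\item A \emph{measure} is a finite complex linear combination of point
masses $\delta_x$ on $\R$. We write $\lambda\{x\}$ for the mass of
$\lambda$ at $x$, and $\lambda(f) := \sum_x \lambda\{x\} f(x)$.

\item $\trdeg$ denotes transcendence degree, over $\Q$ unless another
field is named. To adjoin a vector or a measure to a field is to adjoin
its coordinates or its masses.
\end{itemize}

\section{Isogenic blocks and test families}\label{Stest}

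Let $\pi(A)$ denote the isogenic partition of the Hermitian matrix $A$.
The space $\ker J_\pi = \ker \cW_\pi^*$ consists of the vectors which
sum to zero on every part of $\pi$. Our point of departure is the
following result.

\begin{theorem}[{\cite[Theorem~3.7]{BGKP-comp}}]\label{Told}
Let $A$ be a $3$-PMP matrix and let $\cF$ be a family of complex-valued
functions on its entries. Suppose that, for each row of $A$, the
restrictions of the members of $\cF$ span all functions on the set of
entries of that row. Then
$\bigcap_{f \in \cF} \ker f[A] = \ker J_{\pi(A)}$.
\end{theorem}

\begin{remark}
The hypothesis is called \emph{full determinantal rank} in
\cite{BGKP-comp}. The definition there concerns sets of at most $|\cF|$
points, whereas the proof applies it to all the distinct entries of a
row. We have stated the form which is used. The family $\cF = \{1\}$
shows that the distinction matters.
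\end{remark}

We are interested in families which do not depend on the matrix.

\begin{definition}
Let $I \subset \R$ be an open interval. A family $\cF$ of functions from
$I$ to $\C$ is a \emph{test family of order $N$} on $I$ if
\[
\bigcap_{f \in \cF} \ker f[\re A] = \ker J_{\pi(A)}
\]
for every $3$-PMP matrix $A$ of size at most $N$ such that $\re A$ has
entries in~$I$. The numbers $\kappa_\C(N)$ and $\kappa_\R(N)$ are the
least sizes of test families of order $N$ on $\R$ consisting of
complex-valued and real-valued $C^\infty$ functions, respectively.
\end{definition}

Call a square matrix $B$ \emph{entrywise regular} if $g[B]$ is
invertible for some function $g$. This means that the integer polynomial
\begin{equation}\label{Epattern}
\det( t_{b_{ij}} ),
\end{equation}
with one indeterminate $t_x$ for each distinct entry $x$, is non-zero.
Hence $g$ may be chosen to have rational values.

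\begin{lemma}\label{Lreduce}
Let $A$ be $3$-PMP and let $\pi = \pi(A)$.
\begin{enumerate}
\item The indices $i$ and $j$ lie in the same part of $\pi$ if and only
if $a_{ii} + a_{jj} = 2 \re a_{ij}$.

\item The matrix $B := \re \down(A)$ is entrywise regular.

\item If $\bigcap_{f \in \cF} \ker f[B] = \{0\}$, then
$\bigcap_{f \in \cF} \ker f[\re A] = \ker J_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equal rows give the equality in (1). Conversely, suppose that this
equality holds. For every $k$, the principal submatrix on $\{i,j,k\}$ is
positive semidefinite and its quadratic form vanishes at
$\be_i - \be_j$. This vector therefore lies in its kernel, so
$a_{ki} = a_{kj}$.

By (1), the numbers $h_{ij} := b_{ii} + b_{jj} - 2b_{ij}$ are positive
for $i \neq j$. The matrix $( e^{2 t b_{ij}} )$ is diagonally congruent
to $( e^{-t h_{ij}} )$, which tends to the identity as $t \to \infty$.
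This proves (2). Part (3) holds because
$f[\re A] = \cW_\pi f[B] \cW_\pi^*$ and $\cW_\pi$ is injective.
\end{proof}

The matrix $\re A$ is also $3$-PMP, and it has the same partition as $A$
by~(1). Theorem~\ref{Told} therefore shows that
$\{ 1, x, \ldots, x^{N-1} \}$ is a test family of order $N$, so
$\kappa_\R(N) \leq N$.

The rest of the paper uses the following description of null vectors.

\begin{definition}
The \emph{row measures} of $B \in \R^{m \times m}$ and $\bu \in \C^m$
are
\[
\mu_i := \sum_{j=1}^m u_j \delta_{b_{ij}} \qquad ( i = 1, \ldots, m ).
\]
Thus the $i$th coordinate of $f[B]\bu$ is $\mu_i(f)$.
\end{definition}

\section{Small test families}\label{Supper}

A \emph{Chebyshev system} on $I$ is a list of functions $g_1$, \ldots,
$g_n : I \to \C$ such that $\det( g_j(x_k) ) \neq 0$ whenever $x_1$,
\ldots, $x_n \in I$ are distinct. Given such a system and a matrix
$Z \in \C^{s \times n}$, let
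\[
\cF_Z := \{ f_1, \ldots, f_s \}, \qquad \text{where }
f_k := \sum_{j=1}^n z_{kj} g_j.
\]

\begin{theorem}\label{Tupper}
Fix integers $N$, $r \geq 1$ and a Chebyshev system of $n \geq rN$
functions of class $C^1$ on an open interval $I$. Let $s$ be an integer
such that
\begin{equation}\label{Es}
s \geq \frac{N}{2} + \max\Bigl\{ \frac{N}{r}, \, 6\sqrt{N} \Bigr\}.
\end{equation}
Lebesgue-almost every $Z \in \C^{s \times n}$ has the following
property. For every $3$-PMP matrix $A$ of size at most $N$ such that
$\re A$ has entries in $I$, and every partition $\pi'$ refined by
$\pi = \pi(A)$, the four spaces below coincide.
\begin{enumerate}
\item $\bigcap_{f \in \cF_Z} \ker f[\re A]$.

\item $\bigcap_f \ker f[A]$, where $f$ runs over all functions on the
entries of $A$.

\item $\bigcap_{f \in \cF_Z} \ker
\bigoplus_{I' \in \pi'} f[ \re A_{I' \times I'} ]$.

\item $\ker J_\pi$.
\end{enumerate}
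Moreover, $\bigcap_{f \in \cF_Z} \ker f[B] = \{0\}$ for every entrywise
regular matrix $B$ of size at most $N$ with entries in $I$, whether or
not $B$ is symmetric.
\end{theorem}

\begin{example}\label{Esystems}
Take $r = \lceil \sqrt{N}/6 \rceil$, $n = rN \leq N^{3/2}$ and
$s = \lceil N/2 + 6\sqrt{N} \rceil$. The theorem applies to the monomials
$1$, $x$, \ldots, $x^{n-1}$ on $\R$. For distinct real $\alpha_1$,
\ldots, $\alpha_n$, it also applies to the powers $x^{\alpha_j}$ on
$(0,\infty)$, and to the functions $e^{\alpha_j x}$ or
$e^{-(x - \alpha_j)^2}$ on $\R$; see \cite[Example~3.6]{BGKP-comp}.
\end{example}

The proof compares two estimates for the following quantity, which
counts the real parameters needed to specify a list of measures.

\begin{definition}
For measures $\lambda_1$, \ldots, $\lambda_\ell$, let
\[
\cost( \lambda_1, \ldots, \lambda_\ell ) :=
\Bigl| \bigcup_{t=1}^\ell \supp \lambda_t \Bigr|
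+ 2 \trdeg \Q( \lambda_1, \ldots, \lambda_\ell ).
\]
The union which appears here is the \emph{joint support} of the list.
\end{definition}

\begin{proposition}\label{Pgeneric}
Fix a $C^1$ Chebyshev system $g_1$, \ldots, $g_n$ on $I$ and an integer
$s \geq 1$. Almost every $Z \in \C^{s \times n}$ has the following
property. If the linearly independent measures $\lambda_1$, \ldots,
$\lambda_\ell$ annihilate $\cF_Z$, and their joint support consists of
at most $n$ points of $I$, then
$\cost( \lambda_1, \ldots, \lambda_\ell ) \geq 2 s \ell$.
\end{proposition}

\begin{proof}
Suppose that a list violates this bound. Let $x_1$, \ldots, $x_p$ be its
joint support and let $\Lambda \in \C^{p \times \ell}$ be its matrix of
masses. If $\tau := \trdeg \Q(\Lambda)$, then $p + 2\tau < 2s\ell$ and
$\Lambda$ belongs to a complex algebraic set of dimension $\tau$ defined
over $\Q$. There are countably many such sets, and each is a finite
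union of smooth manifolds $\mathcal{M}$ of real dimension at most
$2\tau$.

Fix $p$, $\ell$ and $\mathcal{M}$, and write
$G(x) := ( g_j(x_k) ) \in \C^{n \times p}$. On the open subset of
$I^p \times \mathcal{M}$ where the $x_k$ are distinct and $\Lambda$ has
rank $\ell$, the matrix $G(x)\Lambda$ has rank $\ell$. The triples
$( x, \Lambda, Z )$ with $Z G(x) \Lambda = 0$ thus form a $C^1$ vector
bundle over this open set, of total real dimension at most
\[
p + 2\tau + 2s( n - \ell ) < 2sn.
\]
Its projection to $\C^{s \times n}$ is a null set. Taking the countable
union of these projections gives the result.
\end{proof}

The second estimate is the main step.

\begin{proposition}\label{Pcheap}
Fix integers $N$, $r \geq 1$ and let
$E \geq \max\{ 2N/r, 12\sqrt{N} \}$. Suppose $B \in \R^{m \times m}$ is
entrywise regular, where $m \leq N$, and $\bu \in \C^m$ has a coordinate
equal to $1$. The span $W$ of the row measures contains linearly
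independent measures $\lambda_1$, \ldots, $\lambda_\ell$, where
$\ell \geq 1$, with joint support of size at most $rN$ and
\[
\cost( \lambda_1, \ldots, \lambda_\ell ) < \ell ( N + E ).
\]
\end{proposition}

We first set up some notation. Let $\K := \Q(\bu)$, so that
$\trdeg \K < N$. Let $d := \dim W$, which is positive because $B$ is
entrywise regular. Choose a basis $\nu_1$, \ldots, $\nu_d$ of $W$ from
among the row measures, and put
\[
\bw_x := ( \nu_1\{x\}, \ldots, \nu_d\{x\} ) \in \K^d.
\]
There are unique vectors $\bc_1$, \ldots, $\bc_m \in \K^d$ such that
\[
\mu_i\{x\} = \bc_i \cdot \bw_x \qquad \text{for all } x,
\]
where the dot denotes the standard bilinear product.

Derivations of $\K$ act on vectors coordinatewise. We use one standard
fact about them \cite[Chapter~VIII, Section~5]{Lang}: if $z_1$, \ldots,
$z_j \in \K$ are algebraically independent over a subfield, then there
is a derivation of $\K$ which vanishes on this subfield and takes any
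prescribed values in $\K$ at $z_1$, \ldots, $z_j$.

\begin{definition}
A \emph{chain} is a sequence $( \ba_t, \partial_t )_{t=1}^T$, where each
$\ba_t$ is one of the vectors $\bc_i$ and each $\partial_t$ is a
derivation of $\K$, such that
\[
\partial_t \ba_{t'} = 0 \quad \text{if } t' < t
\qquad \text{and} \qquad
\bg_t := \partial_t \ba_t \neq 0.
\]
Its \emph{derived measures} are the non-zero elements $\lambda_t$ of $W$
given by $\lambda_t\{x\} := \bg_t \cdot \bw_x$.
\end{definition}

A subsequence of a chain is a chain. The next lemma says that, on
average, the derived measures of a long chain have barely more atoms
than a row, and their masses involve few new parameters.

\begin{lemma}\label{Lchain}
Let $( \ba_t, \partial_t )_{t=1}^T$ be a chain.
\begin{enumerate}
\item $\sum_{t=1}^T | \supp \lambda_t | \leq ( T + d ) N$.

\item Suppose the subfield $\K_0 \subset \K$ contains the coordinates of
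$\ba_1$, \ldots, $\ba_T$. If $\rho_t$ is the transcendence degree of
$\K_0( \bg_t, \lambda_t )$ over $\K_0( \bg_t )$, then
$\sum_{t=1}^T \rho_t \leq N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), fix $x$ and let
\[
U_x := \{ t : \lambda_t\{x\} \neq 0 \text{ and }
\ba_t \cdot \bw_x = 0 \}.
\]
If $t$, $t' \in U_x$, then applying $\partial_t$ to the equation
$\ba_{t'} \cdot \bw_x = 0$ gives
\[
( \partial_t \ba_{t'} ) \cdot \bw_x = - \ba_{t'} \cdot \partial_t \bw_x.
\]
Regard both sides as matrices indexed by $U_x \times U_x$. The left side
is triangular, with the non-zero diagonal entries $\lambda_t\{x\}$. The
right side has rank at most the number $n_x$ of non-zero coordinates of
$\bw_x$, since the other coordinates of $\partial_t \bw_x$ vanish. Hence
$|U_x| \leq n_x$, and
\[
\sum_x |U_x| \leq \sum_{l=1}^d | \supp \nu_l | \leq dN.
\]
For each $t$, at most $N$ points $x$ satisfy
$\ba_t \cdot \bw_x \neq 0$. This proves (1).

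For (2), choose points $x_{t,1}$, \ldots, $x_{t,\rho_t}$ at which the
masses of $\lambda_t$ are algebraically independent over
$\K_0( \bg_t )$. Choose derivations $D_{t,j}$ which vanish on
$\K_0( \bg_t )$ and are such that $D_{t,j} \lambda_t\{ x_{t,j'} \}$
equals $1$ if $j = j'$ and $0$ otherwise. It suffices to show that the
vectors $\partial_t D_{t,j} \bu \in \K^m$ are linearly independent
over~$\K$.

Suppose not. Then there are coefficients $\beta_{t,j} \in \K$, not all
zero, such that the additive map
$\cD := \sum_{t,j} \beta_{t,j} \partial_t D_{t,j}$ annihilates the
coordinates of $\bu$. It therefore annihilates every mass $\mu_i\{x\}$,
and in particular $\cD \bw_x = 0$. Let $t_0$ be the least $t$ for which
some $\beta_{t,j}$ is non-zero. We have $D_{t,j} \ba_{t_0} = 0$ for all
$t$ and $j$, and $\partial_t \ba_{t_0} = 0$ if $t > t_0$, so
\begin{align*}
0 = \cD( \ba_{t_0} \cdot \bw_x )
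 & = \sum_{t \geq t_0} \sum_j \beta_{t,j}
 ( \partial_t \ba_{t_0} ) \cdot D_{t,j} \bw_x
 + \ba_{t_0} \cdot \cD \bw_x \\
 & = \sum_j \beta_{t_0,j} \, \bg_{t_0} \cdot D_{t_0,j} \bw_x
 = \sum_j \beta_{t_0,j} \, D_{t_0,j} \lambda_{t_0}\{x\}.
\end{align*}
Taking $x = x_{t_0,j}$ shows that $\beta_{t_0,j} = 0$ for every $j$,
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pcheap}]
Suppose that no such list exists.

\emph{Step 1: the space $W$ is small.} Let
$\ell := \lceil 2N/E \rceil \leq r$. If $d \geq \ell$, then $\nu_1$,
\ldots, $\nu_\ell$ have joint support of size at most $\ell N$ and cost
less than $\ell N + 2N \leq \ell( N + E )$. Hence
\[
1 \leq d < 2N/E \leq \min\{ r, \sqrt{N}/6 \}.
\]
In particular, $\sqrt{N} > 6$, and every list in $W$ has joint support
of size at most $dN \leq rN$. It follows that
\begin{equation}\label{Eexpensive}
\cost( \lambda_1, \ldots, \lambda_\ell ) \geq \ell ( N + 12\sqrt{N} )
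\end{equation}
for every linearly independent list in $W$, of any length $\ell$.

\emph{Step 2: few rows carry many parameters.} Starting from $\Q$,
adjoin vectors $\ba_1$, $\ba_2$, \ldots\ from among the $\bc_i$, for as
long as one can be found which increases the transcendence degree by at
least $4$. Let $j_t$ be the increase at stage $t$, and let $\K_*$ be the
final field.

At stage $t$, there are $j_t$ derivations which vanish on the preceding
field and send $\ba_t$ to linearly independent vectors. Taking these
vectors as coefficients of $\nu_1$, \ldots, $\nu_d$ gives $j_t$ linearly
independent measures with masses in $\K$. By (\ref{Eexpensive}) and the
bound $\trdeg \K < N$, their joint support has at least $( j_t - 2 ) N$
points. As $\K$ is infinite, some $\K$-linear combination of them has
this whole set as its support. Let $\partial_t$ be the same combination
of the derivations.

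We obtain a chain with $| \supp \lambda_t | \geq ( j_t - 2 ) N$, and
Lemma~\ref{Lchain}(1) gives $\sum_t ( j_t - 3 ) \leq d$. Since
$j_t \leq 4( j_t - 3 )$, it follows that $\trdeg \K_* \leq 4d$. By
construction, each field $\K_*( \bc_i )$ has transcendence degree at
most $3$ over $\K_*$.

\emph{Step 3: there is a long chain.} Start again, now from $\K_*$, and
adjoin vectors from among the $\bc_i$ for as long as the transcendence
degree can be increased. At each stage, choose a derivation which
vanishes on the preceding field but not on the new vector. This gives a
new chain $( \ba_t, \partial_t )_{t=1}^T$, and
\[
\trdeg \Q( \bc_1, \ldots, \bc_m ) \leq 4d + 3T.
\]
Choose a rational-valued $g$ such that $g[B]$ is invertible. The $i$th
coordinate of $g[B]\bu$ is $\bc_i \cdot ( \nu_1(g), \ldots, \nu_d(g) )$,
so $\K$ is generated by the $\bc_i$ and $d$ further elements. Thus
$\trdeg \K \leq 5d + 3T$. Applying (\ref{Eexpensive}) to $\nu_1$,
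\ldots, $\nu_d$ gives
\[
dN + 10d + 6T \geq d ( N + 12\sqrt{N} ),
\]
and therefore $T \geq d\sqrt{N}$.

\emph{Step 4: a derived measure has small cost.} Let
$q := \lceil \sqrt{N}/2 \rceil \leq T$. Retain the $q$ terms of the
chain whose derived measures have the smallest supports. By
Lemma~\ref{Lchain}(1), applied to the whole chain, their average support
size is at most $N + dN/T \leq N + \sqrt{N}$.

Let $\K_0$ be generated over $\K_*$ by the retained vectors $\ba_t$, so
that $\trdeg \K_0 \leq 4d + 3q$. Apply Lemma~\ref{Lchain}(2) to the
retained chain. As $\bg_t$ has $d$ coordinates,
\[
\trdeg \Q( \lambda_t ) \leq 5d + 3q + \rho_t,
\]
and the average of the $\rho_t$ is at most $N/q$. The average cost of a
retained derived measure is thus at most
\[
N + \sqrt{N} + 10d + 6q + \frac{2N}{q}
\leq N + \Bigl( 1 + \frac{5}{3} + 3 + 4 \Bigr) \sqrt{N} + 6
< N + 11\sqrt{N}.
\]
This contradicts (\ref{Eexpensive}) with $\ell = 1$.
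\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tupper}]
Let $Z$ have the property in Proposition~\ref{Pgeneric}, and let $B$ be
entrywise regular, of size at most $N$ and with entries in $I$. Suppose
$\bu \neq 0$ lies in the kernel of $f[B]$ for every $f \in \cF_Z$, and
scale $\bu$ so that one coordinate equals $1$. Every measure in the span
of the row measures annihilates $\cF_Z$. By (\ref{Es}),
Proposition~\ref{Pcheap} applies with $E = 2s - N$. It provides $\ell$
linearly independent measures in this span, with joint support of size
at most $n$ and cost less than $2s\ell$. This contradicts the choice of
$Z$, and proves the last assertion.

Lemma~\ref{Lreduce} now shows that the spaces in (1) and (4) agree. The
space in (2) lies between them. Finally, Lemma~\ref{Lreduce}(1) shows
that the isogenic partition of $A_{I' \times I'}$ consists of the parts
of $\pi$ contained in $I'$. Applying the equality of (1) and (4) to each
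of these submatrices identifies (3) with (4).
\end{proof}

\section{Balanced patterns and optimality}\label{Slower}

We next show that the leading term in (\ref{Es}) cannot be lowered by
any choice of smooth functions. The counterexamples are real matrices,
so allowing the functions to depend on the imaginary parts of the
entries would not help.

\begin{theorem}\label{Tlower}
There is an absolute constant $C$ with the following property. Let
$N \geq 2$, let $I \subset (0,\infty)$ be an open interval, and let
$h_1$, \ldots, $h_p : I \to \R$ be of class $C^\infty$, where
\[
1 \leq p \leq N - \frac{CN}{\log N}.
\]
There is a real symmetric $3$-PMP matrix $A$ of size at most $N$, with
entries in $I$ and with distinct rows, such that $h_1[A]$, \ldots,
$h_p[A]$ have a common non-zero null vector.
\end{theorem}

\begin{corollary}
The bounds (\ref{Emain}) hold. In particular, $\kappa_\C(N)/N \to 1/2$
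and $\kappa_\R(N)/N \to 1$ as $N \to \infty$.
\end{corollary}

\begin{proof}
The upper bounds come from Section~\ref{Stest} and
Example~\ref{Esystems}. A matrix with distinct rows has
$\ker J_\pi = \{0\}$, so the lower bounds follow by applying
Theorem~\ref{Tlower} to the given functions, or to their real and
imaginary parts.
\end{proof}

The proof of Theorem~\ref{Tlower} rests on a configuration which does
not depend on the functions.

\begin{definition}\label{Dbalanced}
A \emph{balanced pattern} of degree $n$ and size $M$ consists of a
symmetric matrix $Y \in \R^{M \times M}$ and a vector $\bu \in \R^M$
with the following properties.
\begin{enumerate}
\item Some row measure $\mu$ of $Y$ and $\bu$ is non-zero, and all the
others are multiples of it.

\item The measure $\mu$ annihilates the polynomials of degree at most
$n$.

\item The numbers $2 y_{ij} - y_{ii} - y_{jj}$ are positive for
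$i \neq j$, and their square roots $\varrho_{ij}$ satisfy
$\varrho_{ik} < \varrho_{ij} + \varrho_{jk}$ for all distinct $i$, $j$
and $k$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{Ptransfer}
Suppose there is a balanced pattern of degree $n$ and size $M$. Given at
most $n$ real $C^\infty$ functions on an open interval
$I \subset (0,\infty)$, the conclusion of Theorem~\ref{Tlower} holds for
them with a matrix of size $M$.
\end{proposition}

\begin{proof}
Shrink $I$ so that the span of the derivatives of the given functions
has the least possible dimension $d \leq n$. A basis of this span is
then linearly independent on every subinterval. Functions whose
Wronskian vanishes identically are dependent on some subinterval
\cite{Bocher}, so the Wronskian of this basis is non-zero at some point
$x_0$. Consequently, the given functions lie in the span of $1$ and
smooth real functions $H_1$, \ldots, $H_d$ such that
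\[
H_j( x_0 - t ) = t^j + O( t^{d+1} ) \qquad \text{as } t \to 0.
\]
If $d = 0$, then $x_0$ is arbitrary and there are no equations to solve
below.

Let $X$ be the set of entries of $Y$. For $\eta : X \to \R$ close to the
inclusion map $\eta_0$, and for small $\epsilon \neq 0$, put
\[
\Phi_j( \epsilon, \eta ) := \epsilon^{-j} \sum_{y \in X} \mu\{y\} \,
H_j\bigl( x_0 - \epsilon \eta(y) \bigr) \qquad ( j = 1, \ldots, d ).
\]
This extends smoothly to $\epsilon = 0$, with
$\Phi_j( 0, \eta ) = \sum_y \mu\{y\} \eta(y)^j$. Property (2) gives
$\Phi( 0, \eta_0 ) = 0$, and also shows that $\mu$ has more than $n$
atoms. The Jacobian $( j \mu\{y\} y^{j-1} )_{j,y}$ therefore has rank
$d$. By the implicit function theorem, there are maps
$\eta_\epsilon \to \eta_0$ with $\Phi( \epsilon, \eta_\epsilon ) = 0$.
Set
\[
A := x_0 \bJ - \epsilon \, \eta_\epsilon[Y]
\]
for small $\epsilon > 0$. This matrix has entries in $I$. By (1) and
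(2), the non-zero vector $\bu$ is annihilated by $\bJ$ and by each
$H_j[A]$.

It remains to check the minors. By (3), any set of at most three indices
can be represented by affinely independent points $z_i$ in the plane,
with mutual distances $\varrho_{ij}$. If the real vector $\bv \neq 0$ is
supported on these indices and has sum zero, then
\[
-\bv^T Y \bv = -\frac{1}{2} \sum_{i,j} v_i v_j \varrho_{ij}^2
= \Bigl| \sum_i v_i z_i \Bigr|^2 > 0.
\]
Hence, for some large $T$, all principal submatrices of $T\bJ - Y$ of
size at most three are positive definite. For small $\epsilon$, the same
is true of $T\bJ - \eta_\epsilon[Y]$, and so of
\[
A = \epsilon \bigl( T\bJ - \eta_\epsilon[Y] \bigr)
+ ( x_0 - \epsilon T ) \bJ.
\]
Thus $A$ is $3$-PMP. Its $2 \times 2$ principal minors are positive, so
its rows are distinct.
\end{proof}

\begin{proposition}\label{Ppattern}
For all sufficiently large $n$, there is a balanced pattern of degree
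$n$ and size at most $n + O( n / \log n )$.
\end{proposition}

We first construct the measure $\mu$, and then a matrix which realizes
it. For large $n$, let
\[
L := \Bigl\lceil \frac{100 n}{\log n} \Bigr\rceil, \qquad
w := \lceil \sqrt{n} \rceil, \qquad
\Omega := [ 22^2, (L+2)^2 ],
\]
and put $Q_k := [ k^2, (k+1)^2 ]$ and $R_k := Q_{k+1} \cup Q_{k+2}$.
Apart from finitely many points, the function
\[
\psi := \chi_{Q_{20}} + \sum_{k=20}^{L-1} ( \chi_{R_k} - \chi_{Q_k} )
\]
equals $2$ on $Q_L$, equals $1$ on the rest of $\Omega$, and vanishes
elsewhere.

\begin{lemma}\label{Lmoment}
If $n$ is sufficiently large, then there is a union $S \subset \Omega$
of at most $n/2 + 1$ intervals such that
\begin{equation}\label{Emoment}
\int_0^{400} P + 2w \int_\Omega \psi P - 6w \int_S P = 0
\end{equation}
for every polynomial $P$ of degree less than $n$.
\end{lemma}

\begin{proof}
Let $\xi$ be the increasing affine map which takes $\Omega$ onto
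$[-1,1]$, let $P_j$ be the $j$th Legendre polynomial, and set
\[
\phi(y) := \sum_{j=0}^{n-1} \frac{2j+1}{|\Omega|} P_j( \xi(y) )
\int_0^{400} P_j( \xi(t) ) \, \mathrm{d}t.
\]
By orthogonality, $\int_\Omega \phi P = \int_0^{400} P$ if $\deg P < n$.
For large $n$ we have $|\Omega| \geq L^2$, so
$|\xi| \leq 1 + 968/L^2 \leq \cosh( 44/L )$ on $[0,400]$. Laplace's
integral formula \cite{Szego} shows that $|P_j(x)| \leq e^{jt}$ whenever
$t \geq 0$ and $-\cosh t \leq x \leq \cosh t$. Thus, on $\Omega$ and for
large $n$,
\[
|\phi| \leq 400 ( n/L )^2 e^{44 n / L}
\leq \tfrac{1}{25} ( \log n )^2 n^{0.44} \leq w.
\]
The function $\theta := \frac{1}{3} \bigl( \psi + \phi/(2w) \bigr)$
therefore takes values in $[ 1/6, 5/6 ]$ almost everywhere on $\Omega$,
and (\ref{Emoment}) asks that $\int_S P = \int_\Omega \theta P$.

This is an instance of Markov's moment problem \cite{KN}, and we include
the short argument. Since
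\[
\int_\Omega \bigl( \max\{ q, 0 \} - \theta q \bigr)
\geq \frac{1}{6} \int_\Omega |q|,
\]
the left side attains its minimum over the real monic polynomials $q$ of
degree $n$. A minimizer $q$ has finitely many zeros, so we may
differentiate in the direction $P$ to obtain
$\int_\Omega ( \chi_{\{ q > 0 \}} - \theta ) P = 0$. As $q$ changes sign
at most $n$ times, the set $\{ q > 0 \} \cap \Omega$ is, up to finitely
many points, a union of at most $n/2 + 1$ intervals.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Ppattern}]
Cut the set $S$ of Lemma~\ref{Lmoment} at the perfect squares. This
gives closed intervals $S_1$, \ldots, $S_h$ of positive length, each
contained in some $Q_k$, with $h \leq n/2 + L$. For an interval
$U = [ \alpha, \beta ]$, write
$\dip{U} := \delta_\alpha - \delta_\beta$, so that
$\dip{U}(P) = -\int_U P'$.

\emph{Step 1: the matrix.} The indices come in pairs $v^+$, $v^-$, which
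we call \emph{dipoles}. Each dipole $v$ has a weight $w_v > 0$ and an
interval $U_v = [ \alpha_v, \beta_v ]$, and we set
$u_{v^\pm} := \pm w_v$. To each unordered pair of dipoles $v$, $z$,
possibly equal, we assign two numbers $y^+_{vz}$ and $y^-_{vz}$. The
entry of $Y$ in position $( v^\sigma, z^\tau )$ is
$y^{\sigma\tau}_{vz}$. Then $Y$ is symmetric, and the row measure of
$v^\pm$ is
\begin{equation}\label{Edipole}
\pm \sum_z w_z ( \delta_{y^+_{vz}} - \delta_{y^-_{vz}} ).
\end{equation}
We say that $v$ and $z$ are \emph{linked by $\pm U$} if
$\delta_{y^+_{vz}} - \delta_{y^-_{vz}} = \pm\dip{U}$, and are
\emph{neutral at $y$} if $y^+_{vz} = y^-_{vz} = y$.

Every dipole $v$ is linked to itself by $+U_v$. There are three kinds of
dipole, with the following further links.
\begin{itemize}
\item \emph{Anchors.} There are six groups $G_a$, indexed by
$a \in \Z/6\Z$. Each has $w$ dipoles of weight $1$ and interval
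$[0,400]$. Every anchor in $G_a$ is linked to every anchor in $G_{a+1}$
by $+Q_{20}$.

\item \emph{Twins.} For each $k \in \{ 20, \ldots, L-1 \}$ and
$a \in \Z/6\Z$, there are two dipoles of weight $w$, interval $Q_k$ and
\emph{level} $k$. They are linked to one another by $-R_k$, to every
anchor in $G_a$ by $+R_k$, and to every anchor in $G_{a+1}$ by $-Q_k$.

\item \emph{Singles.} For each $S_j \subset Q_k$, there is one dipole of
weight $6w$, interval $S_j$ and level $k$. It is linked to every anchor
by $-S_j$.
\end{itemize}
All remaining pairs are neutral. Two anchors are neutral at $400$. An
anchor and a twin $v$ are neutral at $\alpha_v$. Two dipoles $v$ and $z$
which are not anchors are neutral at
\[
\max\{ \alpha_v, \alpha_z \} + \Delta_k, \qquad
\text{where } \Delta_k := 6k + 9
\]
and $k$ is the larger of their levels. The size of $Y$ is at most
\[
2 ( 6w + 12L + h ) \leq n + 26L + 12w = n + O( n / \log n ).
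\]

\emph{Step 2: the row measures.} For a single, the sum in
(\ref{Edipole}) is $6w\dip{S_j} - 6w\dip{S_j} = 0$. For a twin, it is
\[
w\dip{Q_k} - w\dip{R_k} + w\dip{R_k} - w\dip{Q_k} = 0.
\]
For every anchor, it is
\[
\mu := \dip{[0,400]} + 2w\dip{Q_{20}}
+ 2w \sum_{k=20}^{L-1} \bigl( \dip{R_k} - \dip{Q_k} \bigr)
- 6w \sum_{j=1}^h \dip{S_j}.
\]
We have $\mu\{0\} = 1$, and (\ref{Emoment}) shows that $\mu$ annihilates
the polynomials of degree at most $n$. Thus properties (1) and (2) of
Definition~\ref{Dbalanced} hold.

\emph{Step 3: the triangle inequalities.} The letters $o$ and $o'$
denote indices of anchors, and $i$ and $j$ denote other indices. An
index inherits its level and the number $\alpha$ from its dipole. A
\emph{cluster} consists of the two indices of a single or the four
indices of a pair of twins. For $i \neq j$, put
\[
e_{ij} := y_{ij} - \max\{ \alpha_i, \alpha_j \}
\qquad \text{and} \qquad
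e_{oi} := y_{oi} - \alpha_i,
\]
so that
\[
\varrho_{ij}^2 = | \alpha_i - \alpha_j | + 2 e_{ij}
\qquad \text{and} \qquad
\varrho_{oi}^2 = \alpha_i + 2 e_{oi}.
\]
Let $k$ be the larger level of $i$ and $j$. Then $e_{ij} = \Delta_k$ if
they lie in different clusters. If they lie in one cluster of twins,
then $e_{ij} \in \{ 2k+1, \Delta_k \}$. If they form a single, then
$e_{ij}$ is the length of its interval. In all cases,
$0 < e_{ij} \leq \Delta_k$.

If $i$ has level $k$, then $0 \leq e_{oi} \leq \Delta_k$ and
$\varrho_{oi} \geq \sqrt{\alpha_i} \geq k \geq 20$. It follows that
\begin{equation}\label{Eseven}
0 \leq \varrho_{oi} - \sqrt{\alpha_i} \leq \Delta_k / k < 7.
\end{equation}
Finally, $y_{oo'} \in \{ 400, 441 \}$ if $o \neq o'$, so
$28 < \varrho_{oo'} < 30$. All the distances are thus positive. We sort
the triples by their number of anchor indices.

\emph{Two or three anchor indices.} The case of three is immediate. For
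two, (\ref{Eseven}) gives
\[
| \varrho_{oi} - \varrho_{o'i} | < 7 < \varrho_{oo'} < 40
\leq \varrho_{oi} + \varrho_{o'i}.
\]

\emph{One anchor index.} Let $k$ be the larger level of $i$ and $j$.
Then
\[
( \varrho_{oi} + \varrho_{oj} )^2 \geq \alpha_i + \alpha_j + 40k
> | \alpha_i - \alpha_j | + 2\Delta_k \geq \varrho_{ij}^2.
\]
If $i$ and $j$ lie in one cluster of twins, then $\alpha_i = \alpha_j$
and
\[
| \varrho_{oi} - \varrho_{oj} | < 7 < \sqrt{4k+2} \leq \varrho_{ij}.
\]
Otherwise $| e_{oi} - e_{oj} | \leq e_{ij}$, with equality if $i$ and
$j$ form a single. Hence
$| \varrho_{oi}^2 - \varrho_{oj}^2 | \leq \varrho_{ij}^2$, and dividing
by $\varrho_{oi} + \varrho_{oj} > \varrho_{ij}$ shows that
$| \varrho_{oi} - \varrho_{oj} | < \varrho_{ij}$.

\emph{No anchor index.} If the triple meets at least two clusters, then
the two largest of its three numbers $e_{ij}$ are equal. If it lies in
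one cluster, then their ratios are at most $\Delta_k / (2k+1) < 4$. In
either case the numbers $\sqrt{e_{ij}}$ satisfy the strict triangle
inequalities. The numbers $| \alpha_i - \alpha_j |^{1/2}$ satisfy the
weak ones. Since $\varrho_{ij}$ is the Euclidean length of the vector
$\bigl( | \alpha_i - \alpha_j |^{1/2}, ( 2e_{ij} )^{1/2} \bigr)$, the
strict inequalities hold for $\varrho$. This establishes property (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlower}]
By Proposition~\ref{Ppattern}, there are constants $C_0$ and
$n_0 \geq 3$ such that every $n \geq n_0$ is the degree of a balanced
pattern of size at most $n + C_0 n / \log n$. The hypothesis on $p$
forces $\log N > C$. Thus, if $C \geq C_0$ is sufficiently large, the
integer $n := \lfloor N - C_0 N / \log N \rfloor$ is at least
$\max\{ p, n_0 \}$. The corresponding pattern has size at most $N$, and
Proposition~\ref{Ptransfer} completes the proof.
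\end{proof}

\section{Ramifications}\label{Srams}

\subsection{Explicit polynomials}

For monomials, the exceptional set in Theorem~\ref{Tupper} can be
avoided without a random choice.

\begin{proposition}
Let $g_j(x) = x^{j-1}$, and let $n$ and $s$ be as in
Example~\ref{Esystems}. There is a non-zero polynomial $\Psi$ with
rational coefficients, in the real and imaginary parts of the entries of
$Z$, such that $\cF_Z$ is a test family of order $N$ on $\R$ whenever
$\Psi(Z) \neq 0$. In particular, one may take
\[
z_{kj} = \exp\sqrt{p_{kj}} + \mathrm{i} \exp\sqrt{q_{kj}},
\]
where the $2sn$ numbers $p_{kj}$ and $q_{kj}$ are distinct primes. There
are also suitable $Z$ whose entries are Gaussian integers.
\end{proposition}

\begin{proof}
By the Tarski--Seidenberg theorem, the set of $Z$ for which $\cF_Z$ is
not a test family is described by sign conditions on finitely many
non-zero rational polynomials. Let $\Psi$ be their product. A point of
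this set where $\Psi \neq 0$ would be an interior point, which is
impossible because the set is null. The real and imaginary parts of the
displayed numbers are algebraically independent by the
Lindemann--Weierstrass theorem. Finally, $\Psi$ cannot vanish at every
integer point.
\end{proof}

\subsection{Recovering the compression}

A finite test family $\cF$ determines the block-averaging map of
\cite[Section~4]{BGKP-comp}. If $A$ is one of the matrices to which it
applies and $\pi = \pi(A)$, then
\[
H := \sum_{f \in \cF} f[\re A]^* f[\re A]
\]
has kernel $\ker \cW_\pi^*$. Its rank is therefore the number of
isogenic blocks, and the orthogonal projection onto its range is
$P = \cW_\pi ( \cW_\pi^* \cW_\pi )^{-1} \cW_\pi^*$. Thus
$\up( \down(M) ) = P M P$ for every matrix $M$ of the same size as $A$.

\subsection{Matrices without repeated entries}

The matrices of Section~\ref{Slower} have many equal entries. Some
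repetition is unavoidable, since without it about $N/4$ functions are
enough.

\begin{proposition}
Fix a $C^1$ Chebyshev system of $n \geq N(N+1)/2$ functions on $I$, and
let $s \geq (N+5)/4$. For almost every $Z \in \C^{s \times n}$, we have
$\bigcap_{f \in \cF_Z} \ker f[B] = \{0\}$ for every symmetric matrix $B$
of size at most $N$ whose entries on and above the diagonal are distinct
points of $I$.
\end{proposition}

\begin{proof}
Suppose $\bu$ is a common null vector with a coordinate equal to $1$.
Pass to the principal submatrix on the support of $\bu$, and let $m$ be
its size. The $m$ row measures are linearly independent, because only
$\mu_i$ has an atom at $b_{ii}$. Their joint support has at most
$m(m+1)/2$ points, and their cost is at most
$m(m+1)/2 + 2(m-1) < 2sm$. This contradicts
Proposition~\ref{Pgeneric}.
\end{proof}

\subsection{The role of regularity}

Theorem~\ref{Tlower} fails for arbitrary functions, and even for
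monotone ones. Von Neumann \cite{vN} proved that the numbers
\[
\vartheta(\rho) := \sum_{j=0}^\infty
2^{\, 2^{\lfloor \rho j \rfloor} - 2^{j^2}} \qquad ( \rho > 0 )
\]
are algebraically independent over $\Q$.

\begin{proposition}
The strictly increasing function $f(x) := \vartheta( e^x )$ satisfies
$\ker f[\re A] = \ker J_{\pi(A)}$ for every $3$-PMP matrix $A$, of any
size.
\end{proposition}

\begin{proof}
Let $B$ be as in Lemma~\ref{Lreduce}. The non-zero integer polynomial
(\ref{Epattern}) cannot vanish at the algebraically independent values
$t_x = f(x)$. Hence $f[B]$ is invertible, and Lemma~\ref{Lreduce}(3)
applies.
\end{proof}

We have not determined the least size of a test family of merely
continuous functions, nor the order of the second term in
$\kappa_\C(N)$.

\end{document}
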